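\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\arsinh}{\operatorname{arsinh}}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title[Oscillations of the monotone projection method]{Persistent oscillations of the monotone projection method for finite-state mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gomes and Sa\'ude compute monotone finite-state mean-field games (MFGs) by alternating an Euler step for an $H^1$-contracting flow with a projection onto the probability simplex. Here, we show that the local convergence of this algorithm cannot be improved to global convergence. We build a single smooth, strongly monotone, four-state game with positive switching rates for which, on every sufficiently fine grid and for every sufficiently small step size, an open set of initial guesses produces bounded iterates that oscillate forever. On a grid with $N$ intervals, it is enough that the step size be at most $cN^{-\sigma}$, where $\sigma\in(0,1)$ is fixed before the game is chosen. Up to constants in the value function, the discrete solution is the only fixed point, and it is locally attracting. Nevertheless, no average of the oscillating iterates approaches it.
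\end{abstract}
\maketitle

\section{Introduction}

Mean-field games (MFGs) \cite{HMC,LL} describe the equilibria of large populations of competing agents. When there are $d$ states \cite{GMS}, the unknowns are a distribution, $\theta(t)$, in the probability simplex $\Ss^d$ and a value function, $u(t)\in\Rr^d$. The game is specified by a Hamiltonian, $h$, whose derivatives $\alpha_j^*=\partial_{z^j}[h(\Delta_iz,\theta,i)]$ are the switching rates. Here, $\Delta_iz=z-z^i\one$ and $\one=(1,\dots,1)$. We write $h(u,\theta)$ and $\beta(u,\theta)$ for the vectors with components $h(\Delta_iu,\theta,i)$ and $\sum_j\theta^j\alpha_i^*(\Delta_ju,\theta,j)$. For the horizon $T=1$, the equilibrium conditions are
\begin{equation}\label{mfg}
u_t=-h(u,\theta),\qquad \theta_t=\beta(u,\theta),\qquad \theta(0)=\bar\theta_0,\qquad u(1)=\bar u_T .
\end{equation}

To handle the initial-terminal conditions, Gomes and Sa\'ude \cite{GS} deform an entire trajectory by a flow that contracts in $H^1$. On the grid $t_n=n/N$, set $\theta_0=\bar\theta_0$ and $u_N=\bar u_T$. Given $(\theta_n,u_n)_{1\le n\le N-1}$, they solve
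\begin{equation}\label{el}
\begin{cases}
\psi_n-N^2(\psi_{n+1}-2\psi_n+\psi_{n-1})=-N(u_{n+1}-u_n)-h(u_n,\theta_n),\\
\phi_n-N^2(\phi_{n+1}-2\phi_n+\phi_{n-1})=-N(\theta_n-\theta_{n-1})+\beta(u_n,\theta_n),
\end{cases}
\end{equation}
with $\psi_0=0$, $\psi_N=\psi_{N-1}$, $\phi_0=\phi_1$, and $\phi_N=0$. Their projection algorithm, with step size $\upsilon>0$, is\footnote{In \cite[Section 4.5]{GS}, the iteration is abbreviated as $w_{k+1}=P[w_k-\upsilon Q_A[w_k]]$. We take the signs and the order of the components from the contracting flow $\theta_s=\psi$, $u_s=\phi$ that it discretizes. We omit $u_0$ and $\theta_N$, which do not affect the other unknowns.}
\begin{equation}\label{alg}
\theta_n^{k+1}=P(\theta_n^k+\upsilon\psi_n^k),\qquad u_n^{k+1}=u_n^k+\upsilon\phi_n^k,
\end{equation}
where $P$ is the Euclidean projection onto $\Ss^d$. A \emph{discrete solution} is a pair for which both right-hand sides in \eqref{el} vanish. The algorithm does not detect the addition of a multiple of $\one$ to each $u_n$. The phrase \emph{up to constants} refers to this freedom.

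According to \cite[Proposition 7]{GS}, the map \eqref{alg} is a contraction for small $\upsilon$. However, the Euler step is estimated in $H^1$, whereas $P$ is a projection in $L^2$. Such a mismatch is a known source of difficulties. It can destroy the descent property in optimization \cite{B,GB} and the monotonicity of projected vector fields \cite{HCH}. These observations do not settle whether \eqref{alg} converges. Indeed, when the switching rates are positive, the equation for $\theta$ keeps every fixed point away from the boundary of the simplex. Thus, the constraint is inactive there, and the mismatch creates neither a false fixed point nor a local instability.

Several later methods have convergence proofs. These include monotone splitting \cite{NLC}, a Hessian--Riemannian flow \cite{YYZ}, and an entropic mirror-prox method \cite{BEVZ}. The closest to \eqref{alg} is the extragradient method of \cite{GG}, whose authors note that their argument needs the projection and the step to use the same metric. None of these results covers \eqref{alg}. Oscillating counterexamples are known for a different dynamics, the mean-field Langevin descent-ascent flow \cite{MP}, but we know of none for \eqref{alg}. Our main result gives one under all the assumptions of \cite{GS}, which we recall in Section \ref{frame}.

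\begin{teo}\label{main}
Fix $\sigma\in(0,1)$, and let $d=4$ and $\bar\theta_0=(0,0,\frac12,\frac12)$. There exist a smooth Hamiltonian satisfying Assumptions \ref{A1}--\ref{A2}, with positive switching rates between distinct states, a terminal cost $\bar u_T$, and constants $c_0,N_0>0$ such that the following holds for all $N\ge N_0$ and $0<\upsilon\le c_0N^{-\sigma}$.
\begin{enumerate}
\item[(i)] There is a unique discrete solution, and it has $\theta_n>0$ for $1\le n\le N-1$. Up to constants, it is the only fixed point of \eqref{alg} and attracts all nearby initial guesses.
\item[(ii)] There is a nonempty open set of initial guesses in $(\Ss^4\times\Rr^4)^{N-1}$ whose iterates are bounded and satisfy, for $i=1,2$ and $1\le n\le N-1$,
\[
\liminf_{k\to\infty}(\theta_n^k)^i=0,\qquad \limsup_{k\to\infty}(\theta_n^k)^i\ge c_0t_n .
\]
\item[(iii)] For these guesses, every convex combination of the iterates is at distance at least $c_0$ from the discrete solution, in the maximum norm and up to constants.
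\end{enumerate}
For fixed $N$ and $\upsilon$, the conclusions persist for all initial distributions close enough to $\bar\theta_0$, including strictly positive ones.
\end{teo}

The game depends on neither $N$ nor $\upsilon$. Hence, global convergence is not restored by taking the step size small enough, however fine the grid, even if the iterates are averaged. Moreover, no change of norm makes \eqref{alg} a contraction (Remark \ref{nometric}).

The mechanism is the following. The masses of two states rotate in a planar wedge bounded by two faces of the simplex. The elliptic problem in \eqref{el} makes all time slices rotate together, driven by an average whose weights have both signs. When $P$ pushes a slice with negative weight inward, it pushes the average outward and so feeds the oscillation. The other two states serve as a clock, which lets the Hamiltonian be independent of time. The main difficulty is the value function. It accumulates the residual of the second equation over infinitely many iterations, and its high frequencies are barely damped. We control it uniformly in $N$ by showing that the projection leaves enough regularity after averaging over a cycle.

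The paper is organized as follows. Section \ref{frame} contains the assumptions and the local convergence result. In Section \ref{osc}, we study the planar oscillator. Next, in Section \ref{val}, we prove the estimate needed for the value function. We assemble the game and prove Theorem \ref{main} in Section \ref{game}, and we close with some remarks on its scope.

\section{Framework and main assumptions}\label{frame}

\subsection{Main assumptions}
The hypotheses in \cite{GS} are the following.

\begin{hyp}\label{A1}
The functions $h$ and $\alpha^*$ are locally Lipschitz, and $h(z,\theta,i)$ is differentiable and concave in $z$.
\end{hyp}

\begin{hyp}\label{A2}
For some $\gamma>0$,
\[
\theta\cdot\big(h(z,\tilde\theta)-h(z,\theta)\big)+\tilde\theta\cdot\big(h(\tilde z,\theta)-h(\tilde z,\tilde\theta)\big)\le-\gamma|\theta-\tilde\theta|^2 .
\]
In addition, on each set that is bounded modulo $\one$, there are $\gamma_i>0$ such that
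\[
h(z,\theta,i)-h(\tilde z,\theta,i)-\alpha^*(\tilde z,\theta,i)\cdot\Delta_i(z-\tilde z)\le-\gamma_i|\Delta_i(z-\tilde z)|^2 .
\]
\end{hyp}

Let a hat denote the difference between the values at $(u,\theta)$ and $(\tilde u,\tilde\theta)$. As recalled in \cite[Remark 1]{GS}, these assumptions give
\begin{equation}\label{mono}
\hat u\cdot\hat\beta-\hat\theta\cdot\hat h\le-\gamma|\hat\theta|^2-\sum_i\gamma_i(\theta^i+\tilde\theta^i)|\Delta_i\hat u|^2 .
\end{equation}

\subsection{The discrete operators}
Grid functions are indexed by $1\le n\le N-1$, with $N\ge4$. We write $\|v\|=\max_n|v_n|$ and $|v|_2^2=\sum_n|v_n|^2$, and we identify functions of $t$ with their grid values. Set
\[
(Dv)_n=N(v_n-v_{n-1}),\qquad (D^*v)_n=N(v_n-v_{n+1}),
\]
with the convention $v_0=v_N=0$. The operators acting on $\psi$ and $\phi$ in \eqref{el} are $K_I=I+D^*D$ and $K_T=I+DD^*$. Because $DK_I=K_TD$,
\begin{equation}\label{ident}
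DK_I^{-1}D^*=I-K_T^{-1},\qquad D^*K_T^{-1}D=I-K_I^{-1}.
\end{equation}
By the maximum principle, $K_I^{-1}$ and $K_T^{-1}$ do not increase $\|\cdot\|$. Summing the equations, we obtain
\begin{equation}\label{lip}
\|v\|\le2\|r\|,\quad |v_n-v_m|\le2\|r\|\,|t_n-t_m|\qquad\text{for } v=DK_I^{-1}r \text{ or } v=K_T^{-1}r .
\end{equation}
With $\varsigma=2N\arsinh\frac1{2N}$ and $T_N=1-\frac1{2N}$, we have $(K_I^{-1}r)_n=\frac1N\sum_m\mathcal G_{nm}r_m$, where
\begin{equation}\label{green}
\begin{split}
\mathcal G_{nm}&=\frac{\sinh(\varsigma t_{n\wedge m})\cosh(\varsigma(T_N-t_{n\vee m}))}{N\sinh(\varsigma/N)\cosh(\varsigma T_N)}=(1+o(1))\,\mathcal G(t_n,t_m),\\
\mathcal G(t,t')&=\frac{\sinh(t\wedge t')\cosh(1-t\vee t')}{\cosh1},
\end{split}
\end{equation}
uniformly as $N\to\infty$. Finally, we use a H\"older norm that allows for a boundary layer at $t=1$:
\[
\|v\|_\sigma=\|v\|+\max_{n<m}\frac{|v_n-v_m|}{\varpi_{nm}},\qquad \varpi_{nm}=\Big(\frac{t_m-t_n}{1-t_n}\Big)^\sigma .
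\]
Note that $N^{-\sigma}\le(t_m-t_n)^\sigma\le\varpi_{nm}\le t_m^\sigma$.

\subsection{Local convergence}
\begin{pro}\label{local}
Suppose that Assumptions \ref{A1}--\ref{A2} hold, and let $(\tilde\theta,\tilde u)$ be a discrete solution with $\tilde\theta_n>0$ for $1\le n\le N-1$. There is $\upsilon_0>0$, depending only on $h$ and on a bound for $\tilde u$ up to constants, such that for $\upsilon\le\upsilon_0$ the iterates of all nearby guesses converge to $(\tilde\theta,\tilde u)$ up to constants.
\end{pro}

\begin{proof}
Since $\beta\cdot\one=0$, the iteration preserves $u_n\cdot\one$. Thus, we may suppose that $\hat u_n\cdot\one=0$, so that $|\Delta_i\hat u_n|\ge|\hat u_n|$. Near $\tilde\theta_n$, the map $P$ is the orthogonal projection onto the hyperplane of unit mass, whose linear part commutes with $K_I$. The right-hand sides in \eqref{el} are $r=D^*\hat u-\hat h$ and $r'=-D\hat\theta+\hat\beta$. Therefore, in one step, $\hat\theta\cdot K_I\hat\theta+\hat u\cdot K_T\hat u$ increases by at most
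\[
2\upsilon(\hat\theta\cdot r+\hat u\cdot r')+\upsilon^2(r\cdot K_I^{-1}r+r'\cdot K_T^{-1}r')\le-(c\upsilon-C\upsilon^2)(|\hat\theta|_2^2+|\hat u|_2^2).
\]
Here, we used \eqref{mono} and \eqref{ident}, and $c,C>0$ do not depend on $N$. For $\upsilon<c/C$, small sublevel sets are invariant, and the error tends to zero.
\end{proof}

\begin{rem}
Without the strict concavity in Assumption \ref{A2}, the algorithm can fail for an elementary reason. Consider the paradigm-shift model of \cite{GS}, where $d=2$ and $h(u,\theta,i)=\theta^i-\frac12((u^i-u^{3-i})^+)^2$. Take $\bar\theta_0=(0,1)$, $\bar u_T=(V,0)$, and the guess $\theta_n=(0,1)$, $u_n=0$. Then $\phi=0$ and $\psi_n^1-\psi_n^2=\frac1N\sum_m\mathcal G_{nm}-V\mathcal G_{n,N-1}$. By \eqref{green}, this is negative if $V$ exceeds an absolute constant. Hence, the guess is a fixed point for all $N$ and $\upsilon$, but it is not a solution. Theorem \ref{main}(i) excludes this kind of failure.
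\end{rem}

\section{A planar oscillator}\label{osc}

In this section, we study \eqref{alg} for two of the states, treating the value function as a perturbation and allowing time-dependent coefficients.

\subsection{The reduced iteration}
Let $E=\{x\in\Rr^4:x\cdot\one=0,\ x^3=x^4\}$, let $W=\{x\in E:x^1,x^2\ge0\}$, and let $\Pi:E\to W$ be the Euclidean projection. The inner unit normals to the two walls of $W$ satisfy
\[
x\cdot\nu_i=\tfrac2{\sqrt3}x^i,\qquad \nu_1\cdot\nu_2=-\tfrac13 .
\]
Let $P_i$ be the orthogonal projection of $E$ onto $\nu_i^\perp$. The product $P_2P_1$ has norm $\frac13$. Set
\[
e_0=\tfrac{\sqrt3}2(\nu_1+\nu_2),\qquad o=\sqrt3\,e_0,\qquad s_{1,2}=\pi\mp\arccos\tfrac1{\sqrt3}.
\]
We choose the rotation $J$ of $E$ by a right angle so that $e(s)=\exp(sJ)e_0$ satisfies $e(s_i)=-\nu_i$.

Fix a small number $p>0$, and put
\[
\omega=p^3,\qquad\lambda=p^7,\qquad\varepsilon=p^{10}.
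\]
Throughout this section, the constants in $O(\cdot)$ are absolute, and $p$ is small relative to them. The constants $C$ may depend on $p$.

Let $\rho_0$ and $\rho_1$ be smooth probability densities with compact support in $(1-\varepsilon,1)$ and $(1-3\varepsilon,1-2\varepsilon)$, respectively. Let $\chi:[0,1]\to[0,1]$ be smooth, with $\chi=1$ on $[0,1-2\varepsilon]$ and $\chi=0$ on $[1-\varepsilon,1]$. With $g(t)=\sinh t$, define
\begin{equation}\label{coef}
a=\cosh(1)\,\frac{(1+p)\rho_0-p\rho_1}{g},\qquad c=-\cosh(1)\,\rho_0Jo-\lambda\big(g\chi-(g\chi)''\big)e_0 .
\end{equation}
Both functions have compact support in $(0,1)$, and we extend them by zero. The reduced iteration is
\begin{equation}\label{red}
x_n^{k+1}=\Pi(x_n^k+\mu G_n^k),\qquad G^k=K_I^{-1}(aJx^k+c)+R^k .
\end{equation}
We always suppose that $N$ is large, depending on $p$, and that
\begin{equation}\label{range}
0<\kappa\le\varepsilon,\qquad 0<\mu\le\kappa N^{-\sigma}.
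\end{equation}
A perturbation $(R^k)_{k\ge0}$ is \emph{admissible} if, for all $k$,
\begin{equation}\label{adm}
\|DR^k\|_\sigma\le\kappa,\qquad\|D(R^{k+1}-R^k)\|\le\kappa\mu .
\end{equation}
For $n<m$, we write $\Omega_{nm}=t_m-t_n+\kappa\varpi_{nm}$. By \eqref{range}, $\mu\le\Omega_{nm}$.

\begin{pro}\label{oscpro}
There is $L\ge1$, independent of $N$, $\kappa$, and $\mu$, and there are grid functions $x^0$ and $\bar x^*$ with values in $W$, such that
\begin{equation}\label{star}
\bar x_n^*\cdot\nu_i\ge\tfrac9{10}t_n,\qquad\|D\bar x^*\|\le L,\qquad|(D\bar x^*)_n-(D\bar x^*)_m|\le L\Omega_{nm},
\end{equation}
and the following holds. For every admissible perturbation, the orbit of $x^0$ under \eqref{red} splits into consecutive cycles of at most $7/\mu$ steps, and
\begin{enumerate}
\item[(a)] $\|x^k\|\le\|Dx^k\|\le L$ and $\|x^{k+1}-x^k\|\le L\mu$ for all $k$;
\item[(b)] in every cycle, each $x_n^k\cdot\nu_i$ takes the value $0$ and a value above $\frac32t_n$;
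\item[(c)] the average $\bar x$ of $x^k$ over any cycle satisfies $\|D(\bar x-\bar x^*)\|_\sigma\le L\kappa^{(1-\sigma)/2}$.
\end{enumerate}
\end{pro}

The proof occupies the rest of the section. Because $W$ is a cone, $y=x/g$ and $F=G/g$ satisfy $y_n^{k+1}=\Pi(y_n^k+\mu F_n^k)$. Define
\[
\av y_j=\frac{\sum_n\rho_j(t_n)y_n}{\sum_n\rho_j(t_n)}\quad(j=0,1),\qquad\Ll y=g^{-1}K_I^{-1}(agJy).
\]
For $t'\ge1-3\varepsilon$ and all $t$, we have $\cosh(1)\mathcal G(t,t')/g(t)=1+O(\varepsilon)$. Moreover, the integral operator with kernel $\mathcal G$ maps $g\chi-(g\chi)''$ to $g\chi$. Thus, for large $N$, \eqref{green} gives
\begin{equation}\label{force}
\begin{gathered}
F^k=\Ll y^k+\tilde c+R^k/g,\qquad \tilde c=-Jo-\lambda\chi e_0+O(\varepsilon),\\
\Ll y=J\big((1+p)\av y_0-p\av y_1\big)+O(\varepsilon\|y\|),
\end{gathered}
\end{equation}
where $\tilde c=g^{-1}K_I^{-1}c$. Since $g(t)\ge t$, we also have $\|R^k/g\|\le\kappa$ and $\|(R^{k+1}-R^k)/g\|\le\kappa\mu$.

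\subsection{The reference motion}
To leading order, every $y_n$ follows the circle $Y(s)=o+e(s)$. It solves $Y'=J(Y-o)$ and is tangent to both walls:
\[
Y(s)\cdot\nu_i=1-\cos(s-s_i).
\]
We now compute the correction of order $\lambda$. Let $X$ be the $2\pi$-periodic solution of
\[
X'=-e_0,\qquad X(s+)=P_iX(s-)\quad\text{at } s\in s_i+2\pi\Zz .
\]
It exists because $P_2P_1$ is a strict contraction. Its two jumps in a period add up to $2\pi e_0=\sqrt3\pi(\nu_1+\nu_2)$. Hence, $X(s_i-)\cdot\nu_i=-\sqrt3\pi$.

For $s>s_2-2\pi$, let $M$ solve $M'=JM-pJX$, with the same jump rule and with zero initial value. Since $Je(s)$ solves the homogeneous problem, we may add a multiple of it to $M$ so that $M(0)\cdot Je_0=0$. Both $M\cdot e$ and $X\cdot e$ vanish just after each jump, and $(M\cdot e)'=pX\cdot e'$. Therefore, $M\cdot e$ is $2\pi$-periodic. Integrating by parts from the preceding jump to $s_i$, we get
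\[
-M(s_i-)\cdot\nu_i=p\Big(\sqrt3\pi+\int\cos s\,ds\Big)\ge p(\sqrt3\pi-2)\ge3p .
\]
Consequently, $Z_n=M+\chi(t_n)X$ satisfies
\begin{equation}\label{Z}
\begin{gathered}
Z'=J\big((1+p)\av Z_0-p\av Z_1\big)-\chi e_0,\qquad Z(s_i+)=P_iZ(s_i-),\\
Z_n(s_i-)\cdot\nu_i\le-3p .
\end{gathered}
\end{equation}
The last inequality is the effect of the negative weight. It says that every time slice is driven into both walls in every turn.

We measure errors with a seminorm that ignores a common shift in phase:
\[
[z]=\|z-\av z_0\|+|\av z_0\cdot e_0| .
\]
Note that $[Z(2\pi)-Z(0)]=0$. With $y^*=Y(0)+\lambda Z(0)$, cycles start in the set
\[
\Aa=\{y:\ [y-y^*]\le p^2\lambda,\ \ 0\le\av y_0\cdot Je_0\le2\mu\}.
\]
This set contains $y^*$, and any two of its elements satisfy $\|y-\tilde y\|\le[y-\tilde y]+2\mu$.

\subsection{Stability of the cycles}
Let $y^0\in\Aa$, and let the perturbation be admissible. Because $\Pi$ is nonexpansive and $Y(s)\in W$, \eqref{force} yields
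\[
\|y^{k+1}-Y((k+1)\mu)\|\le(1+O(\mu))\|y^k-Y(k\mu)\|+O(\mu\lambda).
\]
Hence,
\begin{equation}\label{crude}
y^k=Y(k\mu)+O(\lambda),\qquad F^k=Y'(k\mu)+O(\lambda)\qquad\text{for } k\mu\le7 .
\end{equation}
Let $k_*$ be the first $k$ with $k\mu\ge2\pi-\omega$ and $\av{y^k}_0\cdot Je_0\ge0$. For $|k\mu-2\pi|\le\omega$, this last quantity equals $\sin(k\mu)+O(\lambda)$ and grows by between $\mu/2$ and $2\mu$ per step. Thus, $k_*\mu=2\pi+O(\lambda)$ and $\av{y^{k_*}}_0\cdot Je_0\le2\mu$. The steps $0\le k<k_*$ form a \emph{cycle}, whose \emph{endpoint} is $y^{k_*}$.

Set $k_i^\pm=\lfloor(s_i\pm\omega)/\mu\rfloor$. Because $\lambda=p\omega^2$, \eqref{crude} shows that wall $i$ can act only in the \emph{window} $k_i^-\le k<k_i^+$. There, the tangential component $P_iy_n$ is unaffected by the projection. The normal components $\xi_n^k=y_n^k\cdot\nu_i$ and $v_n^k=F_n^k\cdot\nu_i$ obey Lindley's recursion \cite{Li}, $\xi_n^{k+1}=(\xi_n^k+\mu v_n^k)^+$. Let
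\[
S_n^k=\xi_n^{k_i^-}+\mu\sum_{k_i^-\le j<k}v_n^j\qquad(k_i^-\le k\le k_i^+)
\]
be the path without projection. If $\min_kS_n^k\le0$, solving the recursion gives
\begin{equation}\label{lindley}
\xi_n^{k_i^+}=\max_{k_i^-<l\le k_i^+}\ \mu\sum_{l\le j<k_i^+}v_n^j .
\end{equation}
Thus, contact with the wall erases the incoming normal component. The next result describes the effect on errors.

\begin{pro}\label{linear}
Suppose that grid functions $z^k$ satisfy
\[
z^{k+1}=z^k+\mu\big(J\av{z^k}_0+O(p\|z^k\|+\delta)\big)
\]
outside the windows, and $z^{k_i^+}=P_iz^{k_i^-}+O(\delta)$ for $i=1,2$. Then, for $k\mu\le7$ outside the windows and at their ends, $\|z^k\|=O(\|z^0\|+\delta)$. This bound uses the hypotheses only up to step $k$. Moreover,
\[
[z^k]\le\tfrac13[z^0]+O(p\|z^0\|+\delta)\qquad\text{for }|k\mu-2\pi|\le\omega .
\]
\end{pro}

\begin{proof}
The first claim follows from Gronwall's inequality. For the second, we work up to errors $O(p\|z^0\|+\delta)$. The function $z-\av z_0$ is constant between the windows and is multiplied by $P_i$ across them. Thus, it is multiplied by $P_2P_1$ overall. At step $k_2^+$, the vector $\av z_0$ is orthogonal to $e(s_2)$. Afterward, it rotates by the angle $2\pi-s_2+O(\omega)$. Hence, it ends orthogonal to $e_0$.
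\end{proof}

\begin{pro}\label{cycle}
Every cycle that starts in $\Aa$ has its endpoint in $\Aa$ and satisfies, in both windows,
\begin{equation}\label{contact}
\min_kS_n^k\le-p\lambda\qquad\text{for all }n .
\end{equation}
For two such cycles, possibly with different admissible perturbations,
\begin{equation}\label{contr}
[y^{k_*}-\tilde y^{\tilde k_*}]\le\tfrac12[y^0-\tilde y^0]+O(\kappa),
\end{equation}
and their averages differ by $O([y^0-\tilde y^0]+\kappa)$ in the maximum norm.
\end{pro}

\begin{proof}
Let $z^k=y^k-Y(k\mu)-\lambda Z(k\mu)$, so that $\|z^0\|=O(p^2\lambda)$. By \eqref{force} and \eqref{Z}, the first hypothesis of Proposition \ref{linear} holds with $\delta=\varepsilon=p^3\lambda$. We treat the two windows in order. On entering window $i$, we know that $\|z\|=O(p^2\lambda)$. Inside it, \eqref{crude} and $\omega\lambda=\varepsilon$ give
\begin{equation}\label{sums}
\mu\sum_{l\le j<k}F_n^j=Y(k\mu)-Y(l\mu)+O(\varepsilon).
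\end{equation}
For $k=\lfloor s_i/\mu\rfloor$, it follows that
\[
S_n^k=\lambda Z_n(s_i-)\cdot\nu_i+O(p^2\lambda)\le-p\lambda .
\]
This proves \eqref{contact}. Now, by \eqref{lindley} and \eqref{sums}, crossing the window multiplies $y-Y$ by $P_i$, up to $O(\varepsilon)$. The same is true of $\lambda Z$, and hence of $z$. Therefore, Proposition \ref{linear} applies. Using $k_*\mu=2\pi+O(\lambda)$ and $[Z(2\pi)-Z(0)]=0$, we obtain
\[
[y^{k_*}-y^*]\le[z^{k_*}]+O(\lambda^2)\le\tfrac13p^2\lambda+O(p^3\lambda)\le p^2\lambda .
\]

Next, let $z=y-\tilde y$. Since $\Pi$ is nonexpansive, both $z^k$ and $F^k-\tilde F^k$ are $O(\|z^0\|+\kappa)$ for $k\mu\le7$. Formula \eqref{lindley} holds for both orbits, and the windows last $O(\omega/\mu)$ steps. Thus, Proposition \ref{linear} applies with $\delta=p\|z^0\|+\kappa$. Because $\av{y^k}_0\cdot Je_0$ grows by at least $\mu/2$ per step near $k_*$, and likewise for $\tilde y$,
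\[
\mu|k_*-\tilde k_*|=O(\|z^0\|+\kappa).
\]
Between $k_*$ and $\tilde k_*$, the forces equal $Je_0+O(\lambda)$ and so have seminorm $O(\lambda)$. These estimates, together with $\|z^0\|\le[z^0]+2\kappa$, give \eqref{contr} and the claim about the averages.
\end{proof}

\subsection{Regularity of the cycle averages}
The projection creates corners in $n\mapsto x_n^k$. We show that these corners move quickly enough to disappear on averaging.

\begin{pro}\label{regular}
There are $L_1,L_2,L_3$, depending only on $p$, with the following property. Let $\Aa_0$ be the set of $y\in\Aa$ such that, with $x=gy$ and for all $n<m$,
\[
|y_n-y_m|\le L_1\Omega_{nm},\qquad\|Dx\|\le L_2,\qquad|(Dx)_n-(Dx)_m|\le L_3\Omega_{nm}.
\]
Then $y^*\in\Aa_0$, and every cycle that starts in $\Aa_0$ has its endpoint in $\Aa_0$. Along such a cycle, $\|Dx^k\|\le C$, and the average satisfies $|(D\bar x)_n-(D\bar x)_m|\le C\Omega_{nm}$.
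\end{pro}

\begin{proof}
Since $\chi$ is smooth, $y^*\in\Aa_0$ if the $L_j$ are large. By \eqref{lip} and \eqref{adm},
\begin{equation}\label{DG}
\|DG^k\|\le C,\qquad|(DG^k)_n-(DG^k)_m|\le C\Omega_{nm}.
\end{equation}
The quotient $G_n^k/t_n$ is the mean of $DG^k$ over $1,\dots,n$. Thus, its values at $n<m$ differ by at most $C(1-\frac nm)(t_m+\kappa t_m^\sigma)\le C\Omega_{nm}$. Because $t/g(t)$ is Lipschitz,
\begin{equation}\label{Freg}
|F_n^k-F_m^k|\le C\Omega_{nm}.
\end{equation}

\emph{The first two bounds.} In each step, $|y_n-y_m|$ grows by at most $C\mu\Omega_{nm}$. Up to errors $C\Omega_{nm}$, the vector $y_n-y_m$ is constant between the windows and, by \eqref{lindley}, is multiplied by $P_i$ across them. Hence,
\[
|y_n^{k_*}-y_m^{k_*}|\le\tfrac13|y_n^0-y_m^0|+C\Omega_{nm}.
\]
The same argument for $x_n$ and $x_{n-1}$, with $x_0=G_0=0$, shows that $|(Dx)_n|$ grows by at most $C\mu$ per step and that $\|Dx^{k_*}\|\le\frac13\|Dx^0\|+C$. We can therefore fix $L_1$ and $L_2$ so that the first two bounds are preserved. From now on, $C$ may depend on them, but not on $L_3$.

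\emph{Contact and release times.} Consider window $i$. There, $F^k=-J\nu_i+O(\omega)$, and $\nu_i\cdot Jz$ depends only on the tangential component of $z$. Thus, \eqref{force} and \eqref{adm} give
\begin{equation}\label{incr}
v_n^{k+1}-v_n^k=\nu_i\cdot J\av{y^{k+1}-y^k}_0+O(p\mu)=\mu(1+O(p))\ge\mu/2 .
\end{equation}
By \eqref{crude}, $v_n^k$ changes sign in the window. Let $\underline k_n$ be the first step in the window with $S_n^k\le0$, and let $\overline k_n$ be the first with $v_n^k>0$. Then $\xi_n^k=S_n^k$ before $\underline k_n$, we have $\xi_n^k=0$ for $\underline k_n\le k\le\overline k_n$, and the projection is inactive from $\overline k_n$ on. By \eqref{contact}, $S_n$ decreases by at least $p\lambda/2$ between these two steps. Since $|v_n^k|\le2$ and $v_n^k$ is increasing,
\begin{equation}\label{trans}
\mu(\overline k_n-\underline k_n)\ge p\lambda/4,\qquad v_n^k\le-p\lambda/2\quad\text{for }k_i^-\le k\le\underline k_n .
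\end{equation}
We also know that $|S_n^k-S_m^k|+|v_n^k-v_m^k|\le C\Omega_{nm}$. Combining this with \eqref{incr}, \eqref{trans}, and $\mu\le\Omega_{nm}$, we conclude that
\begin{equation}\label{times}
\mu|\underline k_n-\underline k_m|+\mu|\overline k_n-\overline k_m|\le C\Omega_{nm}.
\end{equation}

\emph{The third bound.} Fix $n<m$, and write $\Omega=\Omega_{nm}$ and $V^k=(Dx^k)_n-(Dx^k)_m$. Consider the sites $n-1,n,m-1,m$, omitting site $0$. Because $\Omega_{n-1,n}$ and $\Omega_{m-1,m}$ are at most $\Omega$, \eqref{times} shows that their contact times span an interval $I'$ of at most $C\Omega/\mu$ steps. Likewise, their release times span an interval $I''$ of at most $C\Omega/\mu$ steps.

Suppose first that $\Omega$ is below a small constant depending on $p$. Then $I'$ precedes $I''$, by \eqref{trans}. By \eqref{DG}, $V$ changes by at most $C\mu\Omega$ in any step in which none of these sites is projected. The same bound holds for $P_iV$ throughout the window. Between $I'$ and $I''$, all the sites are on the wall, so $(Dx)_n\cdot\nu_i=(Dx)_m\cdot\nu_i=0$. During $I''$, the absolute values of these two numbers grow by at most $C\mu$ per step, and so they stay below $C\Omega$. Hence,
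\[
|V^{k_i^+}-P_iV^{k_i^-}|\le C\Omega,
\]
and $|V^k|\le|V^{k_i^-}|+C\Omega$ in the window, except in $I'$, where $|V^k|\le C$. It follows that
\[
|V^{k_*}|\le\tfrac13|V^0|+C\Omega,\qquad\frac1{k_*}\sum_{k<k_*}|V^k|\le|V^0|+C\Omega .
\]
For larger $\Omega$, these inequalities hold simply because $|V^k|\le C$. Taking $L_3$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{oscpro}]
Let $\Aa_{j+1}$ be the set of endpoints of cycles that start in $\Aa_j$, over all admissible perturbations. By Proposition \ref{regular}, these sets are nonempty and decreasing. By \eqref{contr}, the diameter of $\Aa_j$ for $[\cdot]$ is $O(2^{-j}+\kappa)$. Fix $j$ with $2^{-j}\le\kappa$, choose $y^0\in\Aa_j$, and set $x^0=gy^0$. Let $\bar x^*$ be the average of the cycle that starts at $x^0$ with $R=0$.

Shifts of admissible perturbations are admissible. Thus, all the successive cycles of any orbit of $x^0$ start in $\Aa_j$. Now \eqref{star}, (a), and (b) follow from \eqref{crude}, \eqref{contact}, and Proposition \ref{regular}.

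To prove (c), let $V=D(\bar x-\bar x^*)$. Propositions \ref{cycle} and \ref{regular} give $\|\bar x-\bar x^*\|\le C\kappa$ and $|V_n-V_m|\le C\Omega_{nm}$. On any block of $\lceil N\sqrt\kappa\,\rceil$ consecutive sites, both the mean and the oscillation of $V$ are therefore at most $C\sqrt\kappa$. Hence, $\|V\|\le C\sqrt\kappa$, and
\[
|V_n-V_m|\le C\min(\sqrt\kappa,t_m-t_n)+C\kappa\varpi_{nm}\le C\kappa^{(1-\sigma)/2}\varpi_{nm}.\qedhere
\]
\end{proof}

\section{An estimate for the value function}\label{val}

In our game, the value function will follow a linear recursion driven by $x^k$. The next result is a Schauder-type bound for that recursion, uniform in the grid and in the number of iterations. Its proof adapts the usual kernel argument for parabolic equations.

\begin{pro}\label{schauder}
Let $0<\upsilon\le\frac12$, $z^0=0$, and $z^{k+1}=z^k-\upsilon K_T^{-1}(z^k-b^k)$. Then
\[
\sup_k\|z^k\|_\sigma\le C\sup_k\|b^k\|_\sigma,
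\]
where $C$ depends only on $\sigma$.
\end{pro}

\begin{proof}
We have $z^k=\upsilon\sum_{j<k}U_jb^{k-1-j}$, where $U_j=K_T^{-1}(I-\upsilon K_T^{-1})^j$. Fix $j$ and a grid function $b$ with $\|b\|_\sigma\le1$, and put $\ell=\ell_j=(1+j\upsilon)^{-1/2}$. Extend $b$ to $\Zz$ by $b_{1-n}=b_n$ and $b_{2N-n}=-b_n$. For $1\le n\le N-1$ and $m\in\Zz$,
\begin{equation}\label{ext}
|b_n-b_m|\le C\min\Big(1,\frac{|n-m|}{N-n}\Big)^\sigma .
\end{equation}
This is clear if $|n-m|\ge(N-n)/2$. Otherwise, $\max(m,1-m)$ is a grid index that is no farther from $n$ than $m$ is.

On the extended sequence, $U_j$ is the convolution whose kernel $H^0$ has the symbol
\[
\sum_lH_l^0e^{-\mathrm i\xi l/N}=\mathfrak m_0(\xi)=\vartheta(1-\upsilon\vartheta)^j,\qquad\vartheta=\Big(1+4N^2\sin^2\frac\xi{2N}\Big)^{-1},\quad|\xi|\le\pi N .
\]
The kernel $H_l^1=N(H_{l+1}^0-H_l^0)$ has the symbol $\mathfrak m_1=N(e^{\mathrm i\xi/N}-1)\mathfrak m_0$. For $r=0,1,2$, the $r$-th derivatives of $\vartheta$ and of $N(e^{\mathrm i\xi/N}-1)$ are bounded by $C\vartheta^{1+r/2}$ and $C\vartheta^{(r-1)/2}$, respectively. Moreover, $\vartheta\le C/(1+\xi^2)$. Therefore, for $\nu=0,1$,
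\[
|\mathfrak m_\nu^{(r)}|\le C\vartheta^{1+(r-\nu)/2}e^{-\vartheta/(2\ell^2)}\le\frac{C\ell^{2+r-\nu}}{1+\ell|\xi|}.
\]
Plancherel's identity, with $r=0$ and $r=2$, yields
\[
\sum_l\Big(1+\frac{|l|}{N\ell}\Big)^4|H_l^\nu|^2\le\frac{C\ell^{4-2\nu}}{1+N\ell}.
\]
By the Cauchy--Schwarz inequality, $\sum_l(1+\frac{|l|}{N\ell})|H_l^\nu|\le C\ell^{2-\nu}$. The kernels $H^0$ and $H^1$ have sums $(1-\upsilon)^j$ and $0$. Hence, by \eqref{ext}, $y=U_jb$ satisfies
\begin{equation}\label{two}
|y_n-(1-\upsilon)^jb_n|\le C\ell^2\Big(\frac\ell{1-t_n}\Big)^\sigma,\qquad N|y_{n+1}-y_n|\le C\ell\min\Big(1,\frac\ell{1-t_n}\Big)^\sigma .
\end{equation}

Let $\Theta(r)=\min(r^\sigma,r^{\sigma-1})$. Because $y_N=0$, the second inequality gives $|y_n|\le C\ell(1-t_n)$. Together with the first, this implies
\[
|y_n|\le(1-\upsilon)^j+C\ell^2\,\Theta\Big(\frac\ell{1-t_n}\Big).
\]
Next, suppose that $0<t_m-t_n\le(1-t_n)/2$. We use the first inequality in \eqref{two} if $\ell\le t_m-t_n$, and the second otherwise, to get
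\[
\frac{|y_n-y_m|}{\varpi_{nm}}\le(1-\upsilon)^j+C\ell^2\,\Theta\Big(\frac\ell{t_m-t_n}\Big).
\]
We sum these pointwise bounds over $j$. We have $\upsilon\sum_j(1-\upsilon)^j=1$ and, for every $r>0$,
\[
\upsilon\sum_j\ell_j^2\,\Theta(\ell_j/r)\le C\int_0^\infty\Theta(\ell/r)\frac{d\ell}\ell\le C .
\]
This bounds $\|z^k\|$ and the H\"older quotients just considered. For the remaining pairs, $\varpi_{nm}\ge2^{-\sigma}$, and the bound on $\|z^k\|$ suffices.
\end{proof}

\section{The four-state game}\label{game}

We keep $p$ and $L$ from Section \ref{osc} and set $q=2L$. The remaining parameters are chosen in the order $A$, $\kappa$, $\Lambda$, $B$, $N_0$, $c_0$, with $\Lambda,B\ge1$. In this section, $C$ may depend on $\sigma$, $p$, and $A$, but not on the later parameters, nor on $N$, $\upsilon$, or $k$.

\subsection{The Hamiltonian}
Let $\theta^\circ=(0,0,\frac12,\frac12)$ and $e_c=(0,0,1,-1)/\sqrt2$. The decomposition $\Rr^4=E\oplus\Rr e_c\oplus\Rr\one$ is orthogonal. We use coordinates $x,w\in E$ and $\zeta,\eta\in\Rr$ defined by
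\begin{equation}\label{coord}
\theta=\theta^\circ+A(x+\zeta e_c),\qquad u=-q\theta^\circ-A(w+B\eta e_c)\pmod{\Rr\one}.
\end{equation}
The clock will follow
\[
\zeta^\circ(t)=\sinh\big(t\sqrt{1+q^2}\big),\qquad\eta^\circ=(\zeta^\circ)'+q\zeta^\circ,
\]
which satisfy $(\eta^\circ)'=q\eta^\circ+\zeta^\circ$. Let $\tau:\Rr\to\Rr$ be the inverse of $\zeta^\circ$. We fix $A>0$ so small that the third and fourth components of both $\theta^\circ+A(x+\zeta e_c)$ and $q\theta^\circ+A(w+\eta e_c)$ exceed $A$ whenever
\begin{equation}\label{box}
|x|\le L,\qquad|w|\le(1+q)L+1,\qquad|\zeta|,|\eta|\le\eta^\circ(1)+1 .
\end{equation}

Each player revises its state at rate $q$ and pays a convex cost to choose the law of the new state. More precisely, let $\Gamma_0$ be continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $\Gamma_0''>0$, $\Gamma_0'(0+)=-\infty$, and $\Gamma_0(r)=r^2/2$ for $r\ge A/5$. Define
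\[
\Gamma(\alpha)=\sum_i\Gamma_0(\alpha^i)+\frac{B-1}2(\alpha\cdot e_c)^2,\qquad H(u)=\min_{\alpha\in q\Ss^4}\{\alpha\cdot u+\Gamma(\alpha)\}.
\]
The minimizer is $\alpha=\nabla H(u)$. It has positive components and is characterized by $u+\nabla\Gamma(\alpha)\in\Rr\one$. By the implicit function theorem, $H$ is smooth, and its Hessian is negative definite on $\one^\perp$. Our game is
\begin{equation}\label{ham}
\begin{gathered}
h(z,\theta,i)=H(\Delta_iz)+f^i(\theta)=H(z)-qz^i+f^i(\theta),\\
f(\theta)=-q^2\theta^\circ+A\Big[x+B\zeta e_c-\Lambda\big(a(\tau(\zeta))Jx+c(\tau(\zeta))\big)\Big],\\
\bar\theta_0=\theta^\circ,\qquad\bar u_T=-q\theta^\circ-AB\eta^\circ(1)e_c .
\end{gathered}
\end{equation}
The switching rate to a state $j\neq i$ is $\partial_jH>0$, and $\beta(u,\theta)=\nabla H(u)-q\theta$.

\begin{pro}\label{wellposed}
If $B$ is large, depending on $\Lambda$, the game \eqref{ham} satisfies Assumptions \ref{A1}--\ref{A2}. Moreover, Theorem \ref{main}(i) holds for every initial distribution and every $\upsilon$ below a threshold independent of $N$.
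\end{pro}

\begin{proof}
The regularity and concavity requirements follow from the properties of $H$. Because $J$ is skew and $x$ is bounded on the simplex,
\[
\hat f\cdot\hat\theta\ge A^2\big(|\hat x|^2-C\Lambda|\hat x||\hat\zeta|+B\hat\zeta^2\big)\ge\tfrac12|\hat\theta|^2
\]
for large $B$. This is the first inequality in Assumption \ref{A2}.

Up to constants, the discrete equations are
\[
(N+q)u_n=Nu_{n+1}+f(\theta_n)\pmod{\Rr\one},\qquad(N+q)\theta_n=N\theta_{n-1}+\nabla H(u_n).
\]
Solving them in turn defines a continuous self-map of $(\Ss^4)^{N-1}$, which has a fixed point by Brouwer's theorem. The multiples of $\one$ in $u_n$ are then determined by the first equation in \eqref{el}, backward in $n$. Uniqueness follows by summing \eqref{mono} over $n$. The second recursion forces $\theta_n>0$, and the first bounds $u$ up to constants, uniformly in $N$. Thus, Proposition \ref{local} applies.

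Finally, a fixed point of \eqref{alg} has $\phi=0$, and so it satisfies the second recursion. Hence, $\theta_n>0$, which implies $\psi_n\in\Rr\one$. This gives the first recursion.
\end{proof}

\subsection{Reduction of the algorithm}
Suppose that \eqref{box} holds and that $w\cdot\nu_i\ge\frac14$ for $i=1,2$. Then all components of $\alpha=q\theta^\circ+A(w+\eta e_c)$ exceed $A/5$. Therefore, $\nabla\Gamma(\alpha)=q\theta^\circ+A(w+B\eta e_c)$, and $\nabla H(u)=\alpha$. Moreover,
\[
P\big(\theta^\circ+A(x+\zeta e_c)+r\one\big)=\theta^\circ+A(\Pi x+\zeta e_c)
\]
whenever $\Pi x$ and $\zeta$ satisfy the bounds in \eqref{box}. Indeed, the right-hand side lies in $\Ss^4$ and is the projection onto the larger set $\theta^\circ+W+\Rr e_c$. As long as these conditions hold, \eqref{alg} reads
\begin{align}
x^{k+1}&=\Pi\Big(x^k+\upsilon K_I^{-1}\big[\Lambda a(\tau(\zeta^k))Jx^k+\Lambda c(\tau(\zeta^k))-x^k-(D^*+q)w^k\big]\Big),\label{ex}\\
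w^{k+1}&=w^k-\upsilon K_T^{-1}\big[w^k-(D+q)x^k\big],\label{ew}\\
\zeta^{k+1}&=\zeta^k-\upsilon BK_I^{-1}\big[\zeta^k+(D^*+q)\eta^k-N\eta^\circ(1)\delta_{N-1}\big],\label{ez}\\
\eta^{k+1}&=\eta^k-\upsilon B^{-1}K_T^{-1}\big[\eta^k-(D+q)\zeta^k\big],\label{ee}
\end{align}
where $\delta_{N-1}$ is the indicator of the last site.

\begin{pro}\label{clock}
The iteration \eqref{ez}--\eqref{ee} has a fixed point $(\zeta^*,\eta^*)$ with $\|\zeta^*-\zeta^\circ\|+\|\eta^*-\eta^\circ\|\le C/N$. It is stable if $CB\upsilon\le1$.
\end{pro}

\begin{proof}
The linear part of the two brackets is the identity plus a skew operator. Thus, it has an inverse of norm at most one for $|\cdot|_2$. At $(\zeta^\circ,\eta^\circ)$, the brackets are bounded by $C/N$. Hence, the root mean squares of $\zeta^*-\zeta^\circ$ and $\eta^*-\eta^\circ$ are at most $C/N$. By the equations, so are those of $D(\zeta^*-\zeta^\circ)$ and $D^*(\eta^*-\eta^\circ)$. Summation gives the uniform bound.

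For deviations from the fixed point, \eqref{ident} shows that $B^{-1}\hat\zeta\cdot K_I\hat\zeta+B\hat\eta\cdot K_T\hat\eta$ increases in one step by at most $-(2\upsilon-CB\upsilon^2)(|\hat\zeta|_2^2+|\hat\eta|_2^2)\le0$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is Proposition \ref{wellposed}. Set $\mu=\Lambda\upsilon$. We require $c_0\le\kappa/\Lambda$, so that \eqref{range} holds, and we take $c_0$ below the thresholds in Propositions \ref{schauder}--\ref{clock}. Let $x^0$ and $\bar x^*$ be given by Proposition \ref{oscpro}, and put $w^*=(D+q)\bar x^*$. By \eqref{star}, $\|w^*\|\le(1+q)L$ and $\|w^*\|_\sigma\le C$. Because $(D\bar x^*)_1=\bar x_1^*/t_1$ and $q=2L$, we also have
\begin{equation}\label{margin}
w_n^*\cdot\nu_i\ge\tfrac9{10}-L(t_n+\kappa)+\tfrac9{10}qt_n\ge\tfrac12,
\end{equation}
provided $\kappa\le\frac2{5L}$. We first study the initial guess $(x^0,w^*,\zeta^*,\eta^*)$.

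\emph{The value function.} Let $x^k$ be an orbit of $x^0$ under \eqref{red} with any admissible perturbation. Let $w^k$ solve \eqref{ew} with $w^0=w^*$. Set $b^k=(D+q)(x^k-\bar x^*)$, and let $\bar b^k$ be the average of $b$ over the cycle that contains $k$. Proposition \ref{oscpro} gives $\|b^k\|\le C$ and $\|\bar b^k\|_\sigma\le C\kappa^{(1-\sigma)/2}$. The sum
\[
Q^k=\upsilon\sum_{j<k}(b^j-\bar b^j)
\]
vanishes at the start of every cycle. Thus, $\|Q^k\|\le C/\Lambda$, and \eqref{lip} gives $\|K_T^{-1}Q^k\|_\sigma\le C/\Lambda$. The function $z^k=w^k-w^*-K_T^{-1}Q^k$ satisfies the recursion in Proposition \ref{schauder} with the source $\bar b^k-K_T^{-1}Q^k$. Hence, for small $\kappa$ and large $\Lambda$,
\begin{equation}\label{wbound}
\|w^k-w^*\|_\sigma\le C\big(\kappa^{(1-\sigma)/2}+\Lambda^{-1}\big)\le\tfrac18\qquad\text{for all }k .
\end{equation}

\emph{The perturbation.} Equation \eqref{ex} is \eqref{red} with
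\[
R^k=K_I^{-1}\big[(a(\tau(\zeta^k))-a)Jx^k+c(\tau(\zeta^k))-c\big]-\Lambda^{-1}K_I^{-1}\big[x^k+(D^*+q)w^k\big].
\]
Suppose that, up to step $k$, the clock is at its fixed point, Proposition \ref{oscpro}(a) holds, and $\|w^j-w^*\|_\sigma\le\frac14$. By \eqref{ew}, the increments of $w$ are at most $C\upsilon\le C\mu$. Then \eqref{ident}, \eqref{lip}, and Proposition \ref{clock} give
\begin{equation}\label{Rbound}
\|DR^k\|_\sigma+\mu^{-1}\|D(R^k-R^{k-1})\|\le C(N^{-1}+\Lambda^{-1})\le\kappa/2
\end{equation}
for large $\Lambda$ and $N_0$. The second term is omitted if $k=0$.

\emph{The induction.} Suppose that the iterates of \eqref{alg} up to step $k$ are given by \eqref{ex}--\eqref{ee}, that they satisfy \eqref{wbound}, and that $R^0,\dots,R^k$ satisfy \eqref{adm}. This is true for $k=0$. Setting $R^j=R^k$ for $j>k$ produces an admissible perturbation, whose orbit agrees with the iterates up to step $k$. By Proposition \ref{oscpro}(a), \eqref{margin}, and \eqref{wbound}, the conditions for the reduction hold in the next step. Hence, $x^{k+1}$ also lies on that orbit, and $w^{k+1}$ is given by \eqref{ew}. Therefore, $w^{k+1}$ satisfies \eqref{wbound}, and the true perturbation $R^{k+1}$ satisfies \eqref{Rbound}. This closes the induction.

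The iterates are bounded, because $u_n\cdot\one$ is conserved. For $i=1,2$, we have $\theta^i=\frac{\sqrt3}2A\,x\cdot\nu_i$. Thus, Proposition \ref{oscpro}(b) gives the oscillation in (ii) if $c_0\le A$.

\emph{Openness.} Fix $N$ and $\upsilon$, and change the initial guess and $\bar\theta_0$ by at most $\delta$. In this paragraph, $O(\delta)$ may depend on all parameters but is uniform in $k$. The fixed point of the clock moves by $O(\delta)$ and, by stability, the clock stays within $O(\delta)$ of $(\zeta^*,\eta^*)$. This adds $O(\delta)$ to the left-hand side of \eqref{Rbound}. The change in $x^0$ can be absorbed into $R^0$ at a cost $O(\delta)$, so that from step $1$ on the iterates lie on an orbit of the original $x^0$. The changes in $x^0$ and $\bar\theta_0$ add a source of size $O(\delta)$ to \eqref{ew}, which Proposition \ref{schauder} controls. The change in $w^0$ adds $(I-\upsilon K_T^{-1})^k(w^0-w^*)=O(\delta)$ to $w^k$. For small $\delta$, the induction therefore goes through with $\frac14$ in \eqref{wbound} and $\kappa$ in \eqref{Rbound}. This proves (ii), also for nearby initial distributions. We take $\delta$ small enough that $\|\zeta^k-\zeta^\circ\|\le C/N$ still holds.

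\emph{Averages.} On $(1-2\varepsilon,1-\varepsilon)$, we have $a=0$. The function $c$ does not vanish identically there. Otherwise, $g\chi$ would solve $y''=y$ with zero data at $1-\varepsilon$. Choose a smooth $\varphi$, compactly supported in this interval, with $\int\varphi c\ne0$, and define
\[
\mathcal R(\theta,u)=\frac1N\sum_n\varphi(t_n)\big[\Lambda a(\tau(\zeta))Jx+\Lambda c(\tau(\zeta))-x-(D^*+q)w\big]_n .
\]
For every $(\theta,u)$, the bracket is $1/A$ times the $E$-component of the first right-hand side in \eqref{el}. Thus, $\mathcal R$ vanishes at the discrete solution. Summation by parts shows that $\mathcal R$ is Lipschitz in the maximum norm, uniformly in $N$, and $\mathcal R$ ignores constants in $u$. Any convex combination of the iterates has $\|x\|+\|w\|\le C$ and $\|\zeta-\zeta^\circ\|\le C/N$. For such a combination,
\[
|\mathcal R|\ge\Lambda\Big(\Big|\int\varphi c\Big|-\frac CN\Big)-C\ge1
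\]
if $\Lambda$ and $N_0$ are large. Decreasing $c_0$ if necessary, we obtain (iii).
\end{proof}

\begin{rem}\label{nometric}
Fix the conserved quantities $u_n\cdot\one$ at their values for the discrete solution. On the resulting convex set, the map in Theorem \ref{main} is not nonexpansive for any metric that induces the usual topology. Otherwise, the basin of its attracting fixed point would be both open and closed, which contradicts (ii).
\end{rem}

\section{Conclusions}

Under Assumptions \ref{A1}--\ref{A2}, the projection algorithm converges near a positive solution for small step sizes, and Theorem \ref{main} shows that the word ``near'' cannot be removed. The failure occurs for a fixed game on all fine grids, survives small changes in the initial guess, and is not cured by averaging. Hence, a global convergence theorem for small step sizes requires either more assumptions or a different algorithm, such as those in \cite{BEVZ,GG,YYZ}.

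Three restrictions remain. First, our coupling is not a gradient and has a very large Lipschitz constant, so the example says nothing about potential games. Second, the bound $\upsilon\le c_0N^{-\sigma}$ enters through \eqref{times}. Although $\sigma$ may be arbitrarily small, we have not treated $\sigma=0$. Finally, the open sets of initial guesses and of initial distributions depend on $N$ and $\upsilon$. In particular, we have not found one strictly positive initial distribution that works for all grids.

\end{document}
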